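\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,latexsym}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{exam}{\bf Example}
\newenvironment{prf}{\par{\noindent\bf Proof.}\rm}{\hfill{$\Box$}\par\medskip}
\newcommand{\ld}{\operatorname{load}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The balanced $p$-median problem with nearest allocation,\\ and stable menus of public goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well the loads of $p$ facilities can be balanced when every client goes to the nearest one. Consider a network of maximum degree $\Delta$ in which no vertex holds more than half of the average load, and any plan that gives all facilities the same load by allocating clients freely. For $0<\eps\le1$ we turn the plan, in polynomial time, into $p$ locations whose nearest allocation costs at most $1+\eps$ times as much. Every load is then between $\Omega(\min\{\eps,1/\Delta\}/\log^2(\Delta p))$ and $O(\Delta/\eps)$ times the average. The upper bound is best possible up to a constant factor. The lower bound comes from a deletion method that works for arbitrary rankings. The same method shows that a $(t,u)$-stable menu of $g$ public goods always exists with $u/t=O(\log^2 g)$. The best previous bound for this question of Fish, Gonczarowski and Hart was linear in $g$.
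\end{abstract}

\section{Introduction}

A system of facilities should be close to its clients, and it should divide the work evenly. Fathali and Zaferanieh \cite{FZ18} combined these goals in the balanced $p$-median problem, whose objectives are the transportation cost and the largest load. They solved its weighted sum form for two facilities on a tree. Their Example 1 shows that an optimal solution may send a client to a facility that is not the nearest. Such a solution is of little use for shops, clinics or post offices, where the planner chooses only the locations. So we ask how much of a balanced plan can be achieved by location alone, for any $p$ and on general networks.

Without the balance objective, this is the $p$-median problem. Kariv and Hakimi \cite{KH79} proved that it is $NP$-hard, and Tamir \cite{T96} solved it on trees in $O(pn^2)$ time. Charikar et al.\ \cite{CGTS02} gave the first constant-factor approximation. The local search of Arya et al.\ \cite{A04} achieves any factor above $3$, and smaller factors have been obtained since. These algorithms give no guarantee on the loads.

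Balance under nearest allocation is the subject of several equity models. Berman et al.\ \cite{BDTW09} minimize the largest weight attracted to a facility. Mar\'{\i}n \cite{M11} minimizes the difference between the largest and the smallest load. Honiden et al.\ \cite{HHS09} and Ducoffe \cite{D22} study the balancing of Voronoi diagrams in graphs, and David and Talmon \cite{DT17} consider random graphs. If the service areas only have to be connected, Casel et al.\ \cite{C20} approximate either the largest or the smallest load within a factor of $3$. We know of no earlier result, for arbitrary $p$ and all networks of bounded degree, that keeps every load under nearest allocation within a polylogarithmic factor of the average.

The main difficulty is the smallest load. When an underused facility is closed, its clients may overload another one. A new facility that relieves the overload may take the clients of a third, and the process can go on forever. The same difficulty appears in the model of Fish, Gonczarowski and Hart \cite{FGH25}, in which agents rank $g$ public goods and use the best one provided. A menu of goods is \emph{$(t,u)$-stable} if each provided good has at least $t$ users and no other good is preferred to the whole menu by $u$ agents. They asked how the ratio $u/t$ that guarantees a stable menu grows with $g$. They showed that about $23/11$ is necessary and about $g$ is sufficient. In 2026, Fish \cite{F26} reported improvements of these bounds to $8/3$ and about $g/2$. When no minimum usage is required, Jiang, Munagala and Wang \cite{JMW20}, building on Cheng et al.\ \cite{CJMW20}, showed that $q$ goods can be chosen so that no other good attracts more than an $O(1/q)$ fraction of the agents. We use their theorem as a tool.

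Our main result is Theorem \ref{main}. Let the network have maximum degree $\Delta$ and total demand $W$, and let no vertex have demand above $W/(2p)$. Take any plan of cost $C$ that gives each of $p$ facilities the load $W/p$, possibly by splitting demands. For $0<\eps\le1$ we compute from it $p$ distinct vertices whose nearest allocation costs at most $(1+\eps)C$ and has all loads between
$$\Omega\Big(\frac{\min\{\eps,1/\Delta\}}{\log^2(\Delta p)}\Big)\frac Wp
\qquad\text{and}\qquad O\Big(\frac{\Delta}{\eps}\Big)\frac Wp .$$
For points in the Euclidean plane the same holds with $\Delta=6$. The factor $\Delta/\eps$ cannot be improved, and the factor $1/\Delta$ is also necessary. The key step, Theorem \ref{delete}, uses only the rankings of the clients. It implies that a $(t,u)$-stable menu exists whenever $u>133\,t\lceil\log_2(g+1)\rceil^2$. We do not determine whether the logarithmic factors are needed in either result.

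Section 2 gives the definitions. Section 3 presents the deletion method and the result on stable menus. Section 4 treats the balanced $p$-median problem and ends with the examples that show sharpness.

\section{Problem definition}

Let $G=(V,E)$ be a connected graph with $n$ vertices, positive edge lengths and shortest path distance $d$. Each vertex $v$ is a client with weight $w_v\ge0$. We write $w(U)=\sum_{v\in U}w_v$, $W=w(V)>0$ and $w_{\max}=\max_v w_v$. Let $2\le p\le n$. In statements about running time all data are rational. The procedures given below are deterministic.

A \emph{plan} consists of vertices $x_1,\dots,x_p$, not necessarily distinct, and amounts $\sigma_{vj}\ge0$ with $\sum_j\sigma_{vj}=w_v$ for every $v$. Its \emph{cost} is $\sum_{v,j}\sigma_{vj}d(v,x_j)$, and its \emph{loads} are the numbers $\sum_v\sigma_{vj}$. Every solution of the model in \cite{FZ18} is a plan. We measure loads by weight, which corresponds to equal service times. Unequal service times are discussed after Theorem \ref{upper}.

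Under \emph{nearest allocation}, each client ranks the vertices by distance, breaking ties in an arbitrary but fixed way, and uses its favorite member of the set $X$ of facilities. The cost is
$$f_1(X)=\sum_{v\in V}w_v\,d(v,X),$$
and $\ld(x,X)$ denotes the weight of the clients that use $x\in X$. For a vertex $y$ put
$$A(y,X)=\{v:\ v\text{ ranks }y\text{ above every member of }X\},\qquad a(y,X)=w(A(y,X)).$$
We call $a(y,X)$ the \emph{attraction} of $y$. It is zero for $y\in X$, it equals $W$ for $X=\emptyset$, and it does not increase when $X$ grows. Apart from ties, the sets $A(y,X)$ are the clusters used by Thorup and Zwick \cite{TZ01} in routing.

Throughout, $\Delta$ is a positive integer with the following property.
\begin{quote}
$(*)$\quad For every vertex $x$ there is a set $N(x)$ of at most $\Delta$ vertices such that each vertex $v\ne x$ is strictly closer to some member of $N(x)$ than to $x$.
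\end{quote}
The maximum degree of $G$ has this property, with $N(x)$ the set of neighbors of $x$. If $V$ is a set of points in the plane with Euclidean distances, then $\Delta=6$ works by the cone argument of Yao \cite{Y82}. Indeed, divide the plane around $x$ into six half-open cones of angle $60^\circ$, and take a point of $V\setminus\{x\}$ nearest to $x$ from each cone that contains one. If $y$ is the point taken from the cone of $v$, then $|vy|^2<|vx|^2+|yx|^2-|vx||yx|\le|vx|^2$.

\begin{lem}\label{degree}
For every $x\in X$ we have $\ld(x,X)\le w_x+\Delta\max_y a(y,X)$.
\end{lem}

\begin{prf}
Let $v\ne x$ use $x$. Some $y\in N(x)$ has $d(v,y)<d(v,x)=d(v,X)$, so $v\in A(y,X)$.
\end{prf}

\section{Minimum loads for arbitrary rankings}

Distances play no role in this section. There is a finite nonempty set $F$ of sites and a finite set of weighted clients, and each client has an arbitrary strict ranking of $F$. The notation $\ld(x,S)$, $A(y,S)$ and $a(y,S)$ keeps its meaning.

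\subsection{Sets with small attraction}

The next lemma is the theorem of Jiang, Munagala and Wang \cite{JMW20} for rankings, in the form that we need. For completeness we give their argument. It uses the lottery of \cite{CJMW20}, which we compute by multiplicative weights \cite{FS99}.

\begin{lem}\label{committee}
Let $\mu$ be a nonnegative weight function on the clients with total $M$, and let $q\ge0$ be an integer. In polynomial time we can find $Y\subseteq F$ with $|Y|\le q$ and
$$\mu(A(y,Y))\le\frac{32M}{q+1}\qquad\text{for all }y\in F.$$
\end{lem}

\begin{prf}
We may assume that $M>0$ and $q<|F|$. Fix $1\le k\le q$ and a probability distribution $\rho$ on $F$. Draw $k+1$ sites independently from $\rho$. By symmetry, a given client ranks the first strictly above all the others with probability at most $1/(k+1)$. Hence some nonempty set $S$ of at most $k$ sites satisfies
\begin{equation}\label{response}
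\sum_y\rho_y\,\mu(A(y,S))\le\frac{M}{k+1}.
\end{equation}
It can be found by the method of conditional expectations.

Put $T=4(k+1)|F|$ and start with $\omega_y=1$ for all $y$. For $h=1,\dots,T$, choose $S_h$ satisfying (\ref{response}) for $\rho$ proportional to $\omega$. Then multiply each $\omega_y$ by $1+b_h(y)$, where $b_h(y)=\mu(A(y,S_h))/M\in[0,1]$. In each step $\sum_y\omega_y$ grows by a factor of at most $1+1/(k+1)$. Since $2^b\le1+b$ on $[0,1]$, every $y$ satisfies
\begin{equation}\label{average}
\sum_{h=1}^T b_h(y)\le\frac{\ln|F|+T/(k+1)}{\ln2}\le\frac{2T}{k+1}.
\end{equation}

Each client orders the indices $h$ by its favorite member of $S_h$, with ties broken arbitrarily. Call $h$ good for the client if it is not among the $T/4$ worst. By averaging, some $h$ is good for a set $D$ of clients with $\mu(D)\ge3M/4$. A client in $D\cap A(y,S_h)$ lies in $A(y,S_{h'})$ for each of its $T/4$ worst indices $h'$. So (\ref{average}) gives
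$$\mu(D\cap A(y,S_h))\le\frac{8M}{k+1}\qquad\text{for all }y.$$

Apply this for $i=1,2,\dots$ with $k_i=\lfloor q/2^i\rfloor$, each time adding $S_h$ to $Y$ and discarding the clients in $D$. Then $|Y|\le q$, and the weight left before phase $i$ is $M_i\le4^{1-i}M$. Stop when $M_i=0$ or $k_i=0$. The clients left at that point contribute at most $M_i\le8M_i/(k_i+1)$. As $k_i+1\ge(q+1)/2^i$, we obtain
$$\mu(A(y,Y))\le\sum_{i\ge1}\frac{8\cdot4^{1-i}\,2^iM}{q+1}=\frac{32M}{q+1}.$$
\end{prf}

\subsection{The deletion method}

A set given by Lemma \ref{committee} may have members with almost no load. We will delete such members one at a time, and regard the clients who lose their site as a stream of new arrivals. For every two deletions we insert only one site, so the process must stop. The next lemma shows that these few insertions are enough to protect the whole stream. Its schedule is borrowed from the logarithmic method for dynamic data structures \cite{BS80,OL81}.

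\begin{lem}\label{online}
Let $m\ge2$, $J=\lceil\log_2m\rceil$ and $b>0$. Suppose that at most $m$ nonnegative weight functions $\mu_1,\mu_2,\dots$ on the clients, each of total at most $b$, are revealed one at a time. Each may depend on our earlier choices. After $\mu_i$ is revealed we can choose a site $s_i$, in polynomial time, so that for every $i$ and every site $y$,
$$\sum_{h=1}^i\mu_h\big(A(y,\{s_h,\dots,s_i\})\big)\le66\,bJ^2 .$$
\end{lem}

\begin{prf}
Divide the steps into rounds of $J$ consecutive steps. In each round, allot one step to each of the levels $j=0,\dots,J-1$. A \emph{$j$-block} consists of the rounds $(k-1)2^j+1,\dots,k2^j$ for some $k\ge1$.

When a $j$-block ends, apply Lemma \ref{committee} with $q=2^j$ to the sum of the weight functions revealed in it. This sum has total at most $2^jJb$. We obtain at most $2^j$ sites against which every $y$ attracts at most $32Jb$ of that sum. These sites are output one by one in the $2^j$ steps of level $j$ of the next $j$-block. In a step for which no site is prescribed, output any site.

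Fix $i$, and let $r$ be the number of rounds completed by the end of step $i$. Call a $j$-block \emph{served} if the next $j$-block is also complete. For every step $h$ of a served block, the sites computed for that block belong to $\{s_h,\dots,s_i\}$. So the steps of a served block together contribute at most $32Jb$ to the sum in the lemma.

For $0\le j\le J$ put
$$e_j=2^j\max\{0,\lfloor r/2^j\rfloor-1\}.$$
For $j<J$, the served $j$-blocks cover exactly the rounds $1,\dots,e_j$. We have $e_J=0$, because $r\le m\le2^J$. Let $j<J$ and $k=\lfloor r/2^j\rfloor$. If $k\le1$, then $e_j=e_{j+1}=0$. Otherwise
$$e_j-e_{j+1}=2^j\big(k-2\lfloor k/2\rfloor+1\big)\in\{2^j,\,2\cdot2^j\}.$$
Thus the rounds $e_{j+1}+1,\dots,e_j$ form at most two served $j$-blocks, and the rounds $1,\dots,e_0$ split into at most $2J$ served blocks. Since $e_0\ge r-1$, at most $2J$ steps remain, and each contributes at most $b$. The total is at most $64J^2b+2Jb\le66J^2b$.
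\end{prf}

\begin{thm}\label{delete}
Let $c_1,\dots,c_m$ be a list of $m\ge2$ sites, with repetitions allowed. Let $K_i=\{c_1,\dots,c_i\}$ and $\theta>0$. In polynomial time we can compute sets $S_0=\emptyset,S_1,\dots,S_m\subseteq F$ such that for $i=1,\dots,m$:
\begin{enumerate}
\item[(i)] $|S_i|\le|S_{i-1}|+1$;
\item[(ii)] $\ld(x,S_i)\ge\theta$ for every $x\in S_i$;
\item[(iii)] $a(y,S_i)\le a(y,K_i)+133\,\theta\lceil\log_2m\rceil^2$ for every $y\in F$.
\end{enumerate}
\end{thm}

\begin{prf}
Start with $S=\emptyset$, and run a single copy of the procedure of Lemma \ref{online} with $b=2\theta$ throughout. Inserting a site that is already in $S$ has no effect. Stage $i$ begins by inserting $c_i$ into $S$. Then, as long as some $x\in S$ has $\ld(x,S)<\theta$, we do the following.
\begin{enumerate}
\item Delete one such $x$. The clients who were using it are said to be \emph{released}.
\item If this is deletion number $2h$, counted from the start of stage 1, let $\mu_h$ be the sum of the restrictions of $w$ to the two sets of clients released by deletions $2h-1$ and $2h$. Reveal $\mu_h$ to the procedure of Lemma \ref{online}, and insert the site $s_h$ that it returns.
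\end{enumerate}
Let $S_i$ be the set at the end of stage $i$.

Deletion number $2h$ is preceded by at most $m+h-1$ insertions. Hence $2h\le m+h-1$, that is, $h<m$. So there are fewer than $2m$ deletions, the process stops, and Lemma \ref{online} applies. Property (ii) is the stopping condition of a stage. Property (i) holds because every insertion in stage $i$, except that of $c_i$, directly follows a deletion.

To prove (iii), fix $i$ and $y$, and let $\mu_1,\dots,\mu_H$ be the functions revealed by the end of stage $i$. Observe that the site used by a client gets worse only when that client is released. Here having no site counts as worst.

Let $v\in A(y,S_i)\setminus A(y,K_i)$. Some $c\in K_i$ is at least as good as $y$ for $v$. Just after $c$ was inserted, $v$ used a site at least as good as $y$, and at the end of stage $i$ it does not. So $v$ has been released. Consider its last release up to the end of stage $i$.

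The clients whose last release was caused by deletion $2H+1$, if that deletion has occurred, have total weight less than $\theta$. In every other case it was caused by deletion $2h-1$ or $2h$ for some $h\le H$, so $\mu_h(v)\ge w_v$. The sites $s_h,\dots,s_H$ were all inserted after this release, and the site used by $v$ has not become worse since. Therefore $v$ ranks $y$ above all of $s_h,\dots,s_H$, even if some of them were later deleted. By Lemma \ref{online},
$$w\big(A(y,S_i)\setminus A(y,K_i)\big)\le\theta+66\cdot2\theta\lceil\log_2m\rceil^2\le133\,\theta\lceil\log_2m\rceil^2 .$$
\end{prf}

\subsection{Stable menus}

In the model of \cite{FGH25}, each agent strictly ranks the goods that it accepts, which need not be all $g$ goods. Given a menu $O$, it uses its favorite acceptable good in $O$, if there is one. The menu is $(t,u)$-stable if every good in $O$ has at least $t$ users and, for every good $y\notin O$, fewer than $u$ agents would use $y$ in the menu $O\cup\{y\}$.

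\begin{thm}\label{menus}
Let $g,t,u$ be positive integers with $u>133\,t\lceil\log_2(g+1)\rceil^2$. For any number of agents and any rankings of $g$ goods, complete or not, a $(t,u)$-stable menu exists and can be found in polynomial time.
\end{thm}

\begin{prf}
Add a good $0$. Each agent has weight $1$ and ranks first its acceptable goods, then $0$, and then the remaining goods. Add one client of weight $u$ who ranks $0$ first. Apply Theorem \ref{delete} with $\theta=t$ to a list of all $g+1$ goods, and let $S=S_{g+1}$. As $a(y,K_{g+1})=0$, we have $a(y,S)<u$ for every $y$. In particular $0\in S$.

Put $O=S\setminus\{0\}$. The number of users of $x\in O$ is $\ld(x,S)\ge t$. The number of agents who would use a good $y\notin O$ in $O\cup\{y\}$ is $a(y,S)<u$.
\end{prf}

\section{Balanced $p$-median problem with nearest allocation}

\subsection{The largest load}

If cost were ignored, Lemmas \ref{degree} and \ref{committee} would already bound the largest load. But a plan may need all $p$ facilities to keep its cost low, and then none is free to control the attraction. We show that when much demand is exposed to large attraction, proportionally many facilities of the plan can be closed cheaply.

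For a nonempty set $X\subseteq V$, an integer $q\ge0$ and $L>0$, define $\mathrm{Ext}(X,q,L)$ as follows. Start with $U=\emptyset$. While some vertex $y$ has $w(A(y,X)\setminus U)\ge2L$, declare $A(y,X)\setminus U$ a \emph{group} with center $y$, and add it to $U$. Then apply Lemma \ref{committee} with this $q$ to the restriction of $w$ to $U$, obtaining $Y$. Put $\mathrm{Ext}(X,q,L)=X\cup Y$. This set has at most $|X|+q$ vertices, and
\begin{equation}\label{ext}
a\big(y,\mathrm{Ext}(X,q,L)\big)\le2L+\frac{32\,w(U)}{q+1}\qquad\text{for all }y.
\end{equation}

\begin{lem}\label{exchange}
Let $(x_j,\sigma_{vj})$ be a plan with cost $C$ and all loads at most $L$, and let $0<\eps\le1$. In polynomial time we can find an integer $0\le q<p$ and vertices $x'_1,\dots,x'_p$, at most $p-q$ of them distinct, such that:
\begin{enumerate}
\item[(a)] $\sum_{v,j}\sigma_{vj}d(v,x'_j)\le(1+\eps)C$;
\item[(b)] if $\alpha\ge1$ and $X$ is any nonempty set with $f_1(X)\le2\alpha C$, then $a(y,\mathrm{Ext}(X,q,L))\le770\,\alpha L/\eps$ for all $y$.
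\end{enumerate}
\end{lem}

\begin{prf}
Let $r_j=\min_{k\ne j}d(x_j,x_k)$, and let $\nu(j)$ be the smallest index $k\ne j$ attaining the minimum. We have $r_{\nu(j)}\le r_j$, so $r$ is constant on each cycle of $\nu$. On a cycle we therefore have $\nu(\nu(j))\le j$ for all $j$, which forces the cycle to have length two. Hence the pairs $\{j,\nu(j)\}$ form a forest, and we can split the indices into two classes so that $j$ and $\nu(j)$ always lie in different classes. As in \cite{CGTS02}, we close facilities from one class only.

Let $Q$ be a largest set of indices that lies within one class and satisfies
\begin{equation}\label{cheap}
L\sum_{j\in Q}r_j\le\eps C .
\end{equation}
It is found by sorting. Put $q=|Q|$, which is less than $p$ since both classes are nonempty. Let $x'_j=x_{\nu(j)}$ for $j\in Q$, and $x'_j=x_j$ otherwise. All these vertices lie in $\{x_k:k\notin Q\}$, and (a) follows from (\ref{cheap}) and the triangle inequality.

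For (b), let $U_1,U_2,\dots$ be the groups, with centers $y_1,y_2,\dots$, and let $M=w(U)$. Let $j(i)$ be an index that minimizes $d(x_j,y_i)$. Every $v\in U_i$ has $d(v,y_i)\le d(v,X)$. So for $v\in U_i$ and $j\ne j(i)$,
\begin{equation}\label{near}
r_j\le d(x_j,x_{j(i)})\le2d(x_j,y_i)\le2d(v,x_j)+2d(v,X).
\end{equation}
Define
$$m_j=\sum_{i:\,j(i)\ne j}\ \sum_{v\in U_i}\sigma_{vj}\le L.$$
The plan sends at most $L\le w(U_i)/2$ from $U_i$ to facility $j(i)$, so $\sum_jm_j\ge M/2$. Thus one of the two classes, say $I$, has $\sum_{j\in I}m_j\ge M/4$. Since the groups are disjoint, (\ref{near}) gives
$$\sum_jm_jr_j\le2C+2f_1(X)\le6\alpha C.$$

Suppose that $M\ge24\alpha(q+1)L/\eps$. For $j\in I$ put $\xi_j=(q+1)m_j/\sum_{k\in I}m_k$. Then
$$\sum_{j\in I}\xi_j=q+1,\qquad 0\le\xi_j\le\frac{\eps m_j}{6\alpha L}\le1,\qquad L\sum_{j\in I}\xi_jr_j\le\eps C .$$
So $|I|\ge q+1$, and the $q+1$ indices of $I$ with the smallest $r_j$ satisfy (\ref{cheap}). This contradicts the choice of $Q$. Hence $M<24\alpha(q+1)L/\eps$, and the right side of (\ref{ext}) is at most $2L+768\alpha L/\eps\le770\alpha L/\eps$.
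\end{prf}

\begin{thm}\label{upper}
Let $\Delta$ satisfy $(*)$.
\begin{enumerate}
\item[(a)] Given a plan with cost $C$ and largest load $L$, and $0<\eps\le1$, we can find in polynomial time a set $X$ of $p$ vertices with $f_1(X)\le(1+\eps)C$ and all loads at most $w_{\max}+770\,\Delta L/\eps$.
\item[(b)] Given only the network and a polynomial time $\alpha$-approximation algorithm for the ordinary median problem with any number of facilities, we can find in polynomial time $O(p\log p)$ sets of $p$ vertices with the following property. For every plan, with cost $C$ and largest load $L$, and every $0<\eps\le1$, one of these sets has $f_1(X)\le\alpha(1+\eps)C$ and all loads at most $w_{\max}+1540\,\alpha\Delta L/\eps$.
\end{enumerate}
\end{thm}

\begin{prf}
Adding vertices increases neither the cost nor any attraction, so a set with fewer than $p$ vertices can be filled up arbitrarily before Lemma \ref{degree} is applied.

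For (a), the set $X'=\{x'_1,\dots,x'_p\}$ of Lemma \ref{exchange} has $f_1(X')\le(1+\eps)C\le2C$. Take $\mathrm{Ext}(X',q,L)$, and use Lemma \ref{exchange}(b) with $\alpha=1$.

For (b), let $X_q$ be an $\alpha$-approximate $(p-q)$-median, for $0\le q<p$. Output the sets $\mathrm{Ext}(X_q,q,L')$ for all these $q$ and all $L'=2^iW/p$ with $0\le i\le\lceil\log_2p\rceil$. Any plan has $W/p\le L\le W$, so some $L'$ lies in $[L,2L]$. Let $q$ be given by Lemma \ref{exchange} for this plan and $L'$. By part (a) of that lemma, $f_1(X_q)\le\alpha(1+\eps)C\le2\alpha C$, so its part (b) applies.
\end{prf}

In \cite{FZ18}, vertex $v$ has a service time $t_v$ and contributes $w_vt_v$ to the load. Suppose that the service times are positive and that their largest ratio is $\tau$. Demands are not split in that model, so $w_{\max}\le L$. Theorem \ref{upper}(b) therefore approximates all Pareto optimal solutions at once, within $\alpha(1+\eps)$ in transportation cost and $O(\alpha\tau\Delta/\eps)$ in largest load, by solutions with nearest allocation.

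\subsection{The smallest load}

The deletion method may close facilities of the plan. The next lemma shows that this costs little, provided that the closed facilities have small attraction.

\begin{lem}\label{protect}
Let $(x'_j,\sigma_{vj})$ be a plan with cost $C'$ and all loads at least $\ell>0$. Let $0\le\delta<1$, and let $X$ be a nonempty set with $a(x'_j,X)\le\delta\ell$ for all $j$. Then $f_1(X)\le\frac{1+\delta}{1-\delta}\,C'$.
\end{lem}

\begin{prf}
Fix $j$. Put $C_j=\sum_v\sigma_{vj}d(v,x'_j)$ and $B=A(x'_j,X)$. Then $\sum_{v\in B}\sigma_{vj}\le\delta\ell$ and $\sum_{v\notin B}\sigma_{vj}\ge(1-\delta)\ell$. Every $v\notin B$ has $d(v,X)\le d(v,x'_j)$, and hence $d(x'_j,X)\le2d(v,x'_j)$. Averaging over these clients gives
$$d(x'_j,X)\le\frac{2C_j}{(1-\delta)\ell}.$$
For $v\in B$ we use $d(v,X)\le d(v,x'_j)+d(x'_j,X)$. Therefore
$$\sum_v\sigma_{vj}d(v,X)\le C_j+\delta\ell\,d(x'_j,X)\le\frac{1+\delta}{1-\delta}\,C_j .$$
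Summing over $j$ completes the proof.
\end{prf}

We can now prove the main theorem. The statement in the introduction is the case $\ell=L=W/p$.

\begin{thm}\label{main}
Let $\Delta$ satisfy $(*)$, and let $w_{\max}\le W/(2p)$. Given a plan with cost $C$ and all loads in $[\ell,L]$, where $\ell>0$, and given $0<\eps\le1$, we can find in polynomial time a set $X$ of exactly $p$ vertices such that $f_1(X)\le(1+\eps)C$ and, for every $x\in X$,
$$\frac{\min\{\eps\ell/5,\ W/(4\Delta p)\}}{133\,\lceil\log_2(129\Delta p)\rceil^2}\ \le\ \ld(x,X)\ \le\ \frac{2311\,\Delta L}{\eps}.$$
\end{thm}

\begin{prf}
Put
$$\beta=\min\Big\{\frac{\eps\ell}5,\ \frac W{4\Delta p}\Big\},\qquad m=129\Delta p,\qquad\theta=\frac{\beta}{133\lceil\log_2m\rceil^2}.$$
Apply Lemma \ref{exchange} with $\eps/3$ in place of $\eps$, and let $Y=\mathrm{Ext}(\{x'_1,\dots,x'_p\},q,L)$. Then $|Y|\le p$, the set $Y$ contains every $x'_j$, and $a(y,Y)\le2310L/\eps$ for all $y$. The plan $(x'_j,\sigma_{vj})$ has cost at most $(1+\eps/3)C$. By Lemma \ref{committee}, we can also find a set $R$ of at most $128\Delta p$ vertices with $a(y,R)<W/(4\Delta p)$ for all $y$.

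List the vertices of $Y$, then those of $R$, and repeat entries at the end to reach length $m$. Let $S_1,\dots,S_m$ be given by Theorem \ref{delete}, so that
\begin{equation}\label{transfer}
a(y,S_i)\le a(y,K_i)+\beta\qquad\text{for all }i\text{ and }y.
\end{equation}

Since $R\subseteq K_m$, we have $a(y,S_m)<W/(2\Delta p)$ for all $y$. In particular $S_m$ is nonempty. By Lemma \ref{degree}, each of its loads is less than $w_{\max}+W/(2p)\le W/p$. The loads add up to $W$, so $|S_m|>p$. By Theorem \ref{delete}(i), there is an index $i$ with $|S_i|=p$, and necessarily $i\ge p$. Put $X=S_i$, and note that $Y\subseteq K_i$.

Every load of $X$ is at least $\theta$ by Theorem \ref{delete}(ii). By (\ref{transfer}), Lemma \ref{degree} and $L\ge W/p$, every load is at most
$$\frac W{2p}+\frac{2310\,\Delta L}{\eps}+\frac W{4p}\le\frac{2311\,\Delta L}{\eps}.$$
Finally, $x'_j\in K_i$, so (\ref{transfer}) gives $a(x'_j,X)\le\beta\le\eps\ell/5$. Lemma \ref{protect} with $\delta=\eps/5$ yields
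$$f_1(X)\le(1+\eps/2)(1+\eps/3)C\le(1+\eps)C.$$
\end{prf}

A plan with equal loads always exists, since we may take $\sigma_{vj}=w_v/p$. So every network with $w_{\max}\le W/(2p)$ has $p$ vertices whose loads under nearest allocation differ by a factor of $O(\Delta^2\log^2(\Delta p))$, and they can be found in polynomial time. For points in the plane the factor is $O(\log^2p)$.

The first example below shows that the factor $\Delta/\eps$ in Theorems \ref{upper}(a) and \ref{main} is best possible up to a constant. This is so even for a plan that partitions the network into connected parts of equal weight.

\begin{exam}
Let $\Delta\ge3$, $0<\eps\le1$, $k=\lfloor1/\eps\rfloor$, $p=\Delta k$ and $\eta=\eps/(2p+10)$. Take $p$ trees $H_1,\dots,H_p$, called hubs. The hub $H_i$ has a center and $\Delta$ legs, each a path of $k$ vertices. Its leg vertices are $h_{i1},\dots,h_{ip}$, and a weight of $9$ is spread evenly over its vertices. Take also $p$ paths $P_1,\dots,P_p$. The path $P_j$ has vertices $v_{1j},\dots,v_{pj}$, of which $v_{1j}$ has weight $1$ and the others have weight $0$.

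Join $h_{ij}$ to $v_{ij}$ by a long edge of length $1+i\eta$, for all $i$ and $j$. The lengths of the other edges are distinct powers of $1/2$ with sum at most $\eta/2$. The maximum degree is $\Delta$, we have $W/p=10$, and $w_{\max}\le W/(2p)$. The plan that serves $H_i\cup P_i$ from the center of $H_i$ has equal loads and cost $C\le p(1+(p+5)\eta)=p(1+\eps/2)$.

Let $|X|\le p$ and $f_1(X)\le(1+\eps)C\le(1+2\eps)p$. Suppose that $r$ hubs contain no facility and $s$ of the paths $P_j$ contain one. Then $s\le r$ and
$$f_1(X)\ge9r+p-s\ge p+8r.$$
Hence $r\le\eps p/4\le\Delta/4$. Let $H_i$ be the first hub that contains a facility. It contains at most $r+1-s$ facilities. Call $j$ free if neither $P_j$ nor the leg through $h_{ij}$ contains a facility. The number of free indices is at least
$$p-(r+1-s)k-s\ge k(\Delta-r-1)\ge\frac{5\Delta k}{12}.$$

For free $j$, the client $v_{1j}$ is within $1+i\eta+\eta/2$ of the facilities in $H_i$. Any other facility lies in a later hub or can only be reached over at least two long edges, so it is farther away. The shortest paths from $v_{1j}$ to the facilities in $H_i$ pass through the center of $H_i$. Thus all these clients use the same facility, namely the unique one in $H_i$ nearest to the center. Since $k\ge1/(2\eps)$, its load is at least
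$$\frac{5\Delta}{24\,\eps}=\frac{\Delta}{48\,\eps}\cdot\frac Wp .$$
\end{exam}

The second example shows that the factor $1/\Delta$ in the lower bound is needed, whatever the cost.

\begin{exam}
Take a star with $\Delta\ge4$ leaves of weight $1$, a center of weight $0$ and distinct edge lengths. Let $p=2$, so that $w_{\max}\le W/(2p)$. Of any two facilities, the one farther from the center is a leaf that serves only itself. Its load is $1=(2/\Delta)\,W/p$.
\end{exam}

\section{Summary and conclusion}

We have studied the balanced $p$-median problem when clients choose the nearest facility. Consider a network of bounded degree, or a set of points in the plane, in which no vertex holds more than half of the average load. For fixed $\eps$, any plan with equal loads can be replaced by exactly $p$ locations whose cost is at most $1+\eps$ times as large. Their loads are at most a constant factor above the average and at most a factor $O(\log^2p)$ below it. The upper factor $O(\Delta/\eps)$ has the right dependence on both the degree and the accuracy. The deletion method behind the lower bound also reduces the ratio known to guarantee a stable menu of $g$ public goods from $O(g)$ to $O(\log^2g)$.

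The constants are large, and we have not tried to optimize them. The logarithmic factors enter only through Theorem \ref{delete}(iii). It remains open whether the error term there can be reduced to $O(\theta)$. That would give stable menus with a constant ratio, and would remove the logarithm from Theorem \ref{main}.

\end{document}
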